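# Sharp Limits on the Non-Monotonic Communication Tradeoff in Predictive System-Level Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Yu and Li introduced predictive system-level synthesis (PredSLS) and observed that its regret need not decrease with the communication range. We determine how far monotonicity can fail on rings and tori. Let $p(\ell)$ be the largest size of an $\ell$-hop neighborhood and $T$ the horizon. On any bounded-degree graph with node-separable costs, raising the range to $\ell$ multiplies the worst-case regret by at most $O(p(\ell)\log^2T)$. The factor is $O(p(\ell))$ for exact predictions and $O(\log^2T)$ when $\ell$ is the diameter. On rings and tori these are the only restrictions, up to constants and apart from zero regret at full range with exact predictions. Every sequence obeying them with a small absolute constant is a limit of regret curves of plants, with local dimension and conditioning unrestricted. In particular, with exact predictions the ranges below the diameter can be ranked in any order. We also give a fixed scalar plant on high-girth graphs whose regret grows exponentially with the range under exact predictions.

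***Keywords—*** Networked control, System level synthesis, Dynamic regret, Lower bounds.

## 1 Introduction

System level synthesis scales to large networks because it designs the closed loop one column at a time [1, 2]. Each node computes the best response to its own disturbance, supported within $\kappa$ hops. Wu, Yu and Li [3] extended this method to disturbance predictions. They bounded the dynamic regret of the resulting controller, PredSLS, by

$$O\Big(p(\kappa)^2(\varepsilon+W^2\rho^\kappa)+(p(D)-p(\kappa))^2W^2\Big).$$

Here $\varepsilon$ bounds the prediction error, $W$ bounds the disturbance, $\rho<1$, $D$ is the diameter, and $p$ bounds the size of neighborhoods. The hidden factors depend on the plant, the network size and the horizon. They attribute the non-monotonic dependence on $\kappa$ to the spread of prediction errors, and propose choosing $\kappa$ by minimizing the bound.

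An upper bound does not determine the shape of the true regret curve. It leaves open whether the curve has a single valley, whether prediction errors are needed to make it rise, and how much a restricted range can gain. This paper addresses the following question:

*Which sequences occur as the regret of PredSLS, viewed as a function of its communication range?*

We prove three main results.

1. **An upper bound for every plant.** For node-separable costs on any graph, PredSLS at a feasible range $\kappa$ is within a factor $O(p(\kappa+1)\log^2T)$ of the best controller with the same closed-loop locality, including nonlinear ones (Theorem 4.1). Coupled costs add a factor of at most their condition number. This limits every rise in the curve.

2. **A matching converse.** On rings and tori, every curve that respects these limits with a smaller constant is a limit of actual regret curves (Theorem 4.2). The same holds on chains and meshes of fixed dimension for ranges up to a quarter of the side length. The plants have terminal weight $Q_T=Q$, and their dimension and conditioning are unrestricted. On rings with exact predictions and separable costs we also find the leading constant: the largest rise at a range $\ell<D$ is by a factor $(1+o(1))\ell/2$.

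3. **A well-conditioned example.** On regular graphs of degree at least four, a fixed scalar plant with $Q=R=I$ has regret exponential in $\kappa$, for even $\kappa$ up to about half the girth (Theorem 5.1).

**Table 1.** Largest factor by which raising the range to $\ell\ge2$ increases the regret, on a torus of fixed dimension with separable costs.

| | $\ell<D$ | $\ell=D$ |
|---|---|---|
| Exact predictions | $\Theta(p(\ell))$ | regret is zero |
| Any error budget $\varepsilon>0$ | $\Theta(p(\ell)\log^2T)$ | $\Theta(\log^2T)$ |

The factor $p(\ell)$ is already present with exact predictions. It comes from optimizing the columns separately. Prediction errors add only the factor $\log^2T$ to the worst case.

### Related Work

**Locality and performance.** Exponentially decaying bounds on the loss from locality are known for truncated feedback [4, 5], truncated predictive control [6] and localized system responses [7]. Lin et al. [8] prove lower bounds in terms of the radius for networked online optimization. Li and Amo Alonso [9] give conditions under which locality costs nothing. Ballotta et al. [10] obtain a non-monotonic tradeoff from a different cause, latency that grows with connectivity. The tutorial [11] covers PredSLS. We know of no earlier lower bound on its non-monotonicity, and no approximation ratio against the best localized controller.

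**Techniques.** Sabag et al. [12] relate regret to causal approximation of the clairvoyant controller. Our dyadic splitting is the Rademacher–Menshov argument [13], and at full range our upper bound is essentially the logarithmic estimate for triangular truncation [14]. The filter in the converse is Fejér's polynomial [13]. We also use Fourier analysis on the cube [15] and the polynomials that count non-backtracking walks [16].

**Notational conventions.** Superscripts index nodes and subscripts index time. We write $|\cdot|$ for the Euclidean norm of a vector or a whole signal, and for the size of a set. A part of a signal, such as $w^j$ or $w^j_k$, is identified with its extension by zero.

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be a connected undirected graph on a set $V$ of $N$ nodes, with maximum degree $\Delta$ and diameter $D\ge2$. Write $\mathcal N^\kappa(j)$ for the ball of radius $\kappa$ around $j$, and $p(\kappa)=\max_j|\mathcal N^\kappa(j)|$. For $\kappa\ge1$ we have $p(\kappa+1)\le\Delta p(\kappa)$. The plant is

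$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad 0\le t<T,\tag{1}$$

where the blocks $A^{ij},B^{ij}$ vanish unless $j\in\mathcal N^1(i)$. Local states and inputs may be vectors. A trajectory $z=(x_1,\dots,x_T,u_0,\dots,u_{T-1})$ has cost

$$\|z\|^2=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Q_Tx_T,\qquad Q,R,Q_T\succ0.$$

Orthogonality of trajectories refers to this norm.

### 2.1 Assumptions

The cost is *separable* if $Q,R,Q_T$ are block diagonal over the nodes. In general, fix $\beta\ge1$ and positive definite quadratic forms $q_i$ such that

$$\sum_iq_i(z^i)\le\|z\|^2\le\beta\sum_iq_i(z^i).\tag{2}$$

Separable costs allow $\beta=1$. The condition number of $\operatorname{diag}(Q,R,Q_T)$ is always a valid choice.

The converse needs many nodes with similar neighborhoods.

**Assumption 1 (Homogeneous core).** *There are a set $J\subseteq V$ with $|J|=\alpha N\ge2$ and an integer $2\le m\le D$ with the following property. For each $1\le\ell\le\min(m,D-1)$, the balls $\mathcal N^\ell(j)$, $j\in J$, are distinct and each has $p(\ell)$ nodes.*

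Call $\mathcal G$ *homogeneous* if this holds with $J=V$ and $m=D$.

Rings and tori $\mathbb Z_M^d$ are homogeneous. Equal sizes follow from symmetry. For $j\ne j'$, extend a geodesic from $j$ through $j'$ to length $D$. Its point at distance $\max(\ell+1,\operatorname{dist}(j,j'))$ from $j$ lies in $\mathcal N^\ell(j')\setminus\mathcal N^\ell(j)$.

A chain or mesh $\{1,\dots,M\}^d$ with $M\ge8$ satisfies Assumption 1 with $m=\lfloor M/4\rfloor$, $J=\{m+1,\dots,M-m\}^d$ and $\alpha\ge2^{-d}$.

### 2.2 Problem Statement

**Prediction error.** Fix $W>0$ and $\varepsilon\ge0$. As in [3], a disturbance $w$ and a prediction $\widehat w$ are *admissible* if all their entries lie in $[-W,W]$ and

$$\sum_t|w_t^i-\widehat w_t^i|^2\le\varepsilon\qquad\text{for every node } i.$$

**Performance benchmark.** A controller chooses $u_t$ as a function of $\widehat w$ and $w_0,\dots,w_{t-1}$. Let $\Psi w$ be the cheapest trajectory driven by $w$. The *dynamic regret* of a controller is the supremum of $\|z\|^2-\|\Psi w\|^2$ over admissible pairs.

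A controller is *$\kappa$-confined* if, in closed loop, $x^i$ depends only on the data $(w^j,\widehat w^j)$ with $j\in\mathcal N^\kappa(i)$, and $u^i$ only on those with $j\in\mathcal N^{\kappa+1}(i)$. For linear controllers this is the locality constraint of [3]. It differs from sparsity of a feedback gain [17]. Let $\mathrm{OPT}(\kappa)$ be the infimum of the regret over all $\kappa$-confined controllers.

## 3 Localized Synthesis as Orthogonal Projection

Let $Z$ be the space of trajectories driven by the zero disturbance. Then $\Psi w\perp Z$, so every trajectory $z$ driven by $w$ satisfies

$$\|z\|^2-\|\Psi w\|^2=\|z-\Psi w\|^2.$$

Fix $\kappa$. Call a trajectory *$(j,s)$-local* if its states vanish outside $\mathcal N^\kappa(j)$, its inputs vanish outside $\mathcal N^{\kappa+1}(j)$, and $u_t=0$ for $t<s$. Let $Z_{j,s}$ be the space of $(j,s)$-local elements of $Z$. These spaces decrease as $s$ grows.

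Let $\Psi_{j,s}f$ be the cheapest $(j,s)$-local trajectory driven by $f$, when there is one. It is linear in $f$. Every $(j,s)$-local trajectory $z$ driven by $f$ satisfies

$$z-\Psi_{j,s}f\in Z_{j,s},\qquad \Psi_{j,s}f\perp Z_{j,s}.\tag{3}$$

The range $\kappa$ is *feasible* if $\Psi_{j,k+1}f$ exists for every node $j$, time $k$ and impulse $f$ at $(j,k)$. Larger ranges are then feasible too.

For each such impulse, PredSLS [3, Algorithm 1 and Proposition 2] computes the causal optimum $\Psi_{j,k+1}f$ and the non-causal optimum $\Psi_{j,0}f$. It applies the first to $w$, and the second minus the first to $\widehat w$. With $e=w-\widehat w$, its trajectory therefore satisfies

$$z-\Psi w=\sum_j(\Psi_{j,0}-\Psi)w^j+\sum_j\sum_{k=0}^{T-1}(\Psi_{j,k+1}-\Psi_{j,0})e^j_k.\tag{4}$$

We impose locality at all times and use the same terminal weight for synthesis and evaluation. The finite-horizon program in [3] has $Q_T=Q$, as do our constructions. Theorem 4.1 allows any $Q_T$.

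Write $\mathrm{DR}(\kappa)$ for the regret of PredSLS at range $\kappa$. When range 1 is feasible, call $(\mathrm{DR}(1),\dots,\mathrm{DR}(D))$ the *profile* of the plant.

## 4 Performance Analysis of PredSLS

Throughout, put $\lambda=\lfloor\log_2T\rfloor+1$ if $\varepsilon>0$, and $\lambda=1$ if $\varepsilon=0$.

### 4.1 Regret Bound

**Theorem 4.1 (Approximation ratio).** *For every plant on any graph and every feasible range $\kappa<D$,*

$$\mathrm{DR}(\kappa)\le21\,\beta\,p(\kappa+1)\,\lambda^2\,\mathrm{OPT}(\kappa).$$

*At full range, $\mathrm{DR}(D)\le4\lambda^2\,\mathrm{OPT}(D)$, and $\mathrm{DR}(D)=0$ if $\varepsilon=0$.*

The proof is in Appendix A. It uses no stability, decay or growth assumption.

PredSLS at a smaller feasible range $\kappa'$ is $\kappa$-confined, so $\mathrm{OPT}(\kappa)\le\mathrm{DR}(\kappa')$. The theorem therefore bounds every rise in the profile.

### 4.2 Achievable Profiles

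Define $F(\ell)=p(\ell)\lambda^2$ for $\ell<D$. Put $F(D)=\lambda^2$ if $\varepsilon>0$, and $F(D)=0$ otherwise. For $a>0$, let

$$\mathcal C_m(a)=\big\{r\in[0,\infty)^m:\ r_\ell\le aF(\ell)\,r_\kappa\ \text{ for all }1\le\kappa<\ell\le m\big\}.$$

**Theorem 4.2 (Realization of profiles).** *Let Assumption 1 hold, fix $T\ge4$, $W>0$ and $\varepsilon\ge0$, and put $c_0=1/2304$. For every $r\in\mathcal C_m(c_0\alpha)$ and $\delta>0$ there is a plant on $\mathcal G$ with*

$$|\mathrm{DR}(\kappa)-r_\kappa|\le\delta\qquad(1\le\kappa\le m).$$

*Its cost is separable with $Q_T=Q$, and $A$ is block diagonal and nilpotent, so every range is feasible. If $\varepsilon=0$, one can take $A=0$ and replace $c_0\alpha F(\ell)$ by $(1+\alpha p(\ell))/4$ for $\ell<D$.*

The proof is in Appendix B. Each plant satisfies the regularity conditions of [3, Assumption 2], with constants that depend on the plant.

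**Corollary 4.3 (Characterization).** *Let $\mathcal G$ be homogeneous and $T\ge4$. The closure $\mathcal P$ of the set of profiles of plants with separable costs satisfies*

$$\mathcal C_D(c_0)\subseteq\mathcal P\subseteq\mathcal C_D(21\Delta).$$

*Let $2\le\ell\le D$ and $F(\ell)>0$. Over these plants, the suprema of $\mathrm{DR}(\ell)/\mathrm{DR}(\ell-1)$ and of $\mathrm{DR}(\ell)/\mathrm{OPT}(\ell)$ both lie between $c_0F(\ell)$ and $21\Delta F(\ell)$.*

On rings the gap between the constants closes asymptotically.

**Proposition 4.4 (Leading constant on rings).** *On a ring with $\varepsilon=0$ and separable cost, let $\kappa<\ell<D$ with $\kappa$ feasible. Then*

$$\mathrm{DR}(\ell)\le\Big(\tfrac12\sqrt{2\ell+3}+\ln(2\ell+3)+3\Big)^2\,\mathrm{DR}(\kappa).$$

This factor is $(1+o(1))\ell/2$, and Theorem 4.2 approaches $(\ell+1)/2$. The corollary and the proposition are proved in Appendix C.

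**Remark (Co-design).** For every plant, the best range improves on full communication by a factor of at most $4\lambda^2$, however large the network. On homogeneous graphs this order is attained for every $\varepsilon>0$. The comparison counts control cost only and puts no price on communication itself.

## 5 Examples

**Ring graph.** Let $\varepsilon=0$ and $r_D=0$. Since $p(\ell)=2\ell+1$ for $\ell<D$, Theorem 4.2 applies whenever $r_\ell\le\frac{\ell+1}2r_\kappa$ for all $\kappa<\ell<D$. One such profile equals $1$ at odd ranges and $(\ell+1)/2$ at even ranges $\ell$. Any choice of $r_1,\dots,r_{D-1}\in[1,3/2]$ also qualifies, so every ranking of these ranges occurs. The last statement holds on all tori, because $p(\ell)\ge5$ for $2\le\ell<D$.

The mechanism is a shared resource. At range $\ell$, a node can halve the cost of its own disturbance by spreading part of the load over its neighborhood. Every column does so. When all nodes receive the same disturbance, the spread loads add coherently, and the cost per node goes from $1$ to $(1+p(\ell))/4$.

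**High-girth graph.** A similar loss occurs for a plant with no ill-conditioned parameters.

**Theorem 5.1 (Exponential growth for a fixed plant).** *Let $\kappa\ge2$ be even, and let $\mathcal G$ be $\Delta$-regular with $\Delta\ge4$ and girth greater than $2\kappa+4$. Take scalar nodes, $A=0$, $B$ the adjacency matrix, and $Q=R=Q_T=I$. For every $\varepsilon\ge0$,*

$$\mathrm{DR}(1)\le NTW^2,\qquad \mathrm{DR}(\kappa)\ge\frac{NTW^2}{2\Delta}\Big[(\Delta-1)\big(1-\Delta^{-1/2}\big)\Big]^\kappa.$$

The proof is in Appendix D, and such graphs exist for every $\kappa$ [18]. The base is at least $3/2$. Since $p(\kappa)\le2(\Delta-1)^\kappa$, for large $\Delta$ the exponential rate approaches the one allowed by Theorem 4.1. In particular, without a hypothesis such as the sub-exponential growth assumed in [3], the regret of PredSLS per node and time step is not bounded uniformly in the range.

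## 6 Conclusion and Future Directions

On homogeneous graphs with separable costs, pairwise inequalities describe the regret profiles of PredSLS up to constants depending only on the degree. A profile can have many valleys, even with exact predictions. A rule for selecting the range thus needs information about the plant beyond its graph and error budget.

Three questions remain open. The first is the largest rise for uniformly well-conditioned plants on lattices, which may be much smaller than $p(\ell)$. The second is the dependence on small $\varepsilon$ under a Riccati terminal weight, since our construction for $\varepsilon>0$ uses $Q_T=Q$ and delays comparable to $T$. The third is the set of profiles on inhomogeneous graphs such as trees.

## Appendix A: Proof of Theorem 4.1

Fix a $\kappa$-confined controller $\pi$ with finite regret $r$. We bound the two sums in (4) in terms of $r$.

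If $\kappa<D$, put $\nu=p(\kappa+1)$ and $\Gamma=\beta\nu$. Suppose each $z_j$ is supported on $\mathcal N^{\kappa+1}(j)$. Every node lies in at most $\nu$ of these balls, so (2) and Cauchy–Schwarz give

$$\Big\|\sum_jz_j\Big\|^2\le\Gamma\sum_j\|z_j\|^2.\tag{5}$$

If $\kappa=D$, then $Z_{j,s}$ and $\Psi_{j,s}$ do not depend on $j$. In that case we treat all nodes as a single index $j$, and (5) holds with $\Gamma=1$.

### A.1 The term without prediction errors

This term vanishes if $\kappa=D$, so let $\kappa<D$. Fix $w$. For $\sigma\in\{\pm1\}^V$, put $w_\sigma=\sum_j\sigma_jw^j$. Let $z(\sigma)$ be the trajectory of $\pi$ under the admissible pair $(w_\sigma,w_\sigma)$, and set $f(\sigma)=z(\sigma)-\Psi w_\sigma$. Then $\|f(\sigma)\|^2\le r$.

Expand $f(\sigma)=\sum_{S\subseteq V}f_S\prod_{j\in S}\sigma_j$, and likewise $z(\sigma)$. By Parseval, $\sum_S\|f_S\|^2\le r$.

By linearity of (1), $z_{\{j\}}=\mathbb E[\sigma_jz(\sigma)]$ is driven by $w^j$. By confinement it is $(j,0)$-local. Hence $d_j=z_{\{j\}}-\Psi_{j,0}w^j$ lies in $Z_{j,0}$, and

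$$f_{\{j\}}=d_j+(\Psi_{j,0}-\Psi)w^j$$

is an orthogonal decomposition by (3). So $\sum_j\|d_j\|^2\le r$, and (5) gives $\|\sum_jd_j\|\le\sqrt{\Gamma r}$.

It remains to bound $\sum_jf_{\{j\}}$. Put $b=\nu^{-1/2}$. The values of the multilinear extension of $f$ on $[-1,1]^V$ are convex combinations of its values at the vertices. Therefore

$$\tfrac12\big(f(b\mathbf 1)-f(-b\mathbf 1)\big)=b\sum_jf_{\{j\}}+h,\qquad h=\sum_{|S|\ge3,\ |S|\text{ odd}}b^{|S|}f_S,$$

has norm at most $\sqrt r$.

For $|S|\ge2$ we have $f_S=z_S$, whose block at node $i$ vanishes unless $S\subseteq\mathcal N^{\kappa+1}(i)$. Also

$$\sum_{k\ge3,\ k\text{ odd}}\binom\nu kb^{2k}\le\sinh1-1<\tfrac14.$$

Cauchy–Schwarz at each node gives $q_i(h^i)\le\frac14\sum_Sq_i(f_S^i)$, so $\|h\|^2\le\beta r/4$ by (2). Thus $\|\sum_jf_{\{j\}}\|\le\frac32\sqrt{\Gamma r}$, and

$$\Big\|\sum_j(\Psi_{j,0}-\Psi)w^j\Big\|\le\tfrac52\sqrt{\Gamma r}.\tag{6}$$

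### A.2 The term with prediction errors

This term vanishes if $\varepsilon=0$. Otherwise put $g=e/2$. The pair $(g,0)$ is admissible, and remains so after any changes of sign in $g$.

For an integer $s$, let $[s]_h=2^h\lfloor s/2^h\rfloor$. Since $k+1\le T<2^\lambda$,

$$\Psi_{j,k+1}-\Psi_{j,0}=\sum_{h=0}^{\lambda-1}\big(\Psi_{j,[k+1]_h}-\Psi_{j,[k+1]_{h+1}}\big).$$

Fix a level $h$. For each multiple $s\le T$ of $2^h$, put $s'=[s]_{h+1}$. Let $g_{j,s}$ be the part of $g^j$ at the times $k$ with $[k+1]_h=s$. All these times satisfy $k\ge s-1$. Level $h$ contributes $2\sum_{j,s}y_{j,s}$ to (4), where

$$y_{j,s}=(\Psi_{j,s}-\Psi_{j,s'})g_{j,s}\in Z_{j,s'}\cap Z_{j,s}^\perp.$$

The intervals $[s',s)$ are disjoint, so for fixed $j$ these subspaces are mutually orthogonal. By (5),

$$\Big\|\sum_{j,s}y_{j,s}\Big\|^2\le\Gamma\sum_{j,s}\|y_{j,s}\|^2.$$

Run $\pi$ with prediction zero and disturbance $\sum_{j,s}\sigma_{j,s}g_{j,s}$, using independent uniform signs. Let $z$ be its trajectory and $\zeta_{j,s}=\mathbb E[\sigma_{j,s}z]$. Then $\zeta_{j,s}$ is driven by $g_{j,s}$. It is $(j,s)$-local, because $\pi$ is confined and inputs before time $s$ cannot depend on $\sigma_{j,s}$. By (3), the three terms in

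$$\zeta_{j,s}-\Psi g_{j,s}=(\zeta_{j,s}-\Psi_{j,s}g_{j,s})+y_{j,s}+(\Psi_{j,s'}-\Psi)g_{j,s}$$

are mutually orthogonal. Bessel's inequality now gives

$$\sum_{j,s}\|y_{j,s}\|^2\le\sum_{j,s}\|\zeta_{j,s}-\Psi g_{j,s}\|^2\le r.$$

Summing over the $\lambda$ levels bounds the second term of (4) by $2\lambda\sqrt{\Gamma r}$. Combine this with (6), note that $(\frac52+2\lambda)^2\le21\lambda^2$, and take the infimum over $\pi$. ∎

## Appendix B: Proof of Theorem 4.2

We first define an idealized model and show that plants approximate it. We then build one component for each range and choose the weights of the components.

### B.1 Ideal systems and their realization

An *ideal system* has a source signal $w^i_t\in\mathbb R^K$ and outputs at each node, together with finitely many *moves*. A move is a scalar control signal on $0\le t<T$. It has a connected *support* $S\subseteq V$ and a *release time* $t_0\le T$, before which it must vanish.

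Each output at node $i$ is a time-invariant linear combination of $w^i$ and of the moves whose support contains $i$, with delays between $1$ and $T$. The cost is the energy of the outputs on $1\le t\le T$.

At range $\kappa$, the column of node $j$ may use exactly the moves with $S\subseteq\mathcal N^\kappa(j)$. The clairvoyant may use all moves. Define $\Psi_{j,s}$ and $\Psi$ as the corresponding outputs of least energy, and define the regret by (4).

**Lemma B.1 (Realization).** *For every ideal system there are plants, indexed by $\eta>0$, whose regret at every range tends to the ideal regret as $\eta\to0$. They have separable costs, $Q_T=Q$, and block diagonal nilpotent $A$. If all delays are one and all release times are zero, then $A=0$.*

*Proof.* Give node $i$ its own input copy of every move whose support contains $i$. Its state $\xi^i$ contains shift registers for $w^i$ and for these copies, as long as the delays require. Its outputs, computed from its own copies, are then linear functions of $\xi^i_t$. Write $Yz$ for all outputs of a trajectory $z=(\xi,u)$.

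Let $Hz$ list the following coordinates at all times.

- For each move and each edge inside its support, a state at one endpoint that records the difference of the two copies at the previous step.
- For each move with $t_0\ge1$, the register entries of delay $T-t_0+1$. Over the horizon, these display exactly the values of the move before $t_0$.
- Auxiliary inputs by which each node acts directly on every state of its neighbors. These only serve to ensure the rank condition in [3, Assumption 2].

Thus $Hz=0$ says that the copies agree, release times are respected, and auxiliary inputs vanish. Each copy then appears unaltered in a register at its node. So a trajectory with $Hz=0$ whose states vanish outside $\mathcal N^\kappa(j)$ uses only moves supported in that ball. Conversely, every choice of such moves gives a trajectory with $Hz=0$ supported in the ball.

Take the cost

$$|Yz|^2+\eta^{-2}|Hz|^2+\eta^2|z|^2.$$

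Let the disturbance enter the first entry of each source register with gain $1$, and every other state with gain $\eta^2$. Rescaling those other states by $\eta^{-2}$ puts the plant in the form (1) without changing any support.

Consider any one of the causal, non-causal or clairvoyant problems for a unit impulse. The zero input is feasible. For an impulse in a non-source coordinate it costs $O(\eta^2)$, so the optimal column tends to zero in the cost norm.

For a source impulse, the feasible set $\mathcal A$ is an affine space independent of $\eta$, and it meets $\ker H$. The ideal column $y^\star$ is the point of least norm in $Y(\mathcal A\cap\ker H)$. The minimizer $z_\eta$ therefore costs at most $|y^\star|^2+O(\eta^2)$, so $|Hz_\eta|=O(\eta)$.

In finite dimension it follows that some $z'_\eta\in\mathcal A\cap\ker H$ lies within $O(\eta)$ of $z_\eta$. Since $|Yz'_\eta|^2=|y^\star|^2+|Yz'_\eta-y^\star|^2$, comparing costs gives

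$$(Yz_\eta,\ \eta^{-1}Hz_\eta,\ \eta z_\eta)\longrightarrow(y^\star,0,0).$$

The map $z\mapsto(Yz,\eta^{-1}Hz,\eta z)$ is an isometry for the cost norm. Under it, the linear map (4) converges to its ideal version. The admissible set is compact, and its projection onto the source coordinates is the ideal admissible set. Hence the regrets converge. ∎

### B.2 One component for each range

Let $K\ge m$ be a power of two. Choose orthonormal $h_1,\dots,h_m\in\mathbb R^K$ with entries $\pm K^{-1/2}$ from a Hadamard matrix. Component $\ell$ is driven by the scalar signals $s^j_t=\langle h_\ell,w^j_t\rangle$, $j\in J$. Components have separate moves and outputs, so their optimization problems decouple.

For each $j\in J$, component $\ell$ has a move $a^j$ with support $\mathcal N^\ell(j)$. If $\ell<D$, it also has a move $b^j$ with support $\mathcal N^{\ell+1}(j)$.

The balls in Assumption 1 are distinct and of equal size. They are therefore proper subsets of $V$, and grow strictly with the radius. Comparing sizes shows which of these moves the column of $j\in J$ may use at a range $\kappa\le m$:

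- If $\kappa<\ell$, it may use none.
- If $\kappa=\ell<D$, it may use only $a^j$.
- If $\kappa>\ell$, it may use $b^j$, among others.

Let $\phi_{\kappa\ell}(w,\widehat w)$ be the energy of the deviation (4) in component $\ell$ at range $\kappa$. We will find positive numbers $E$ and $G_\ell$ such that

$$\phi_{\kappa\ell}=0\ \ (\ell<\kappa),\qquad\sum_{\ell>\kappa}\phi_{\kappa\ell}\le E,\qquad\sup\phi_{\ell\ell}\ge G_\ell E.\tag{7}$$

The first two statements are for all admissible pairs, and the supremum is over those pairs. We will use the Cauchy–Schwarz bound

$$\frac1{p(\ell)}\sum_{i\in V}|J\cap\mathcal N^\ell(i)|^2\ \ge\ \frac{(|J|p(\ell))^2}{Np(\ell)}=\alpha\,p(\ell)\,|J|.\tag{8}$$

**Case $\varepsilon=0$.** Use only components $\ell<D$, with all release times zero. If $m=D$, both $r_D$ and $\mathrm{DR}(D)$ are zero. The private outputs at $j\in J$ and the shared outputs at $i\in V$ are

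$$y^j_{t+1}=s^j_t+a^j_t+b^j_t,\qquad v^i_{t+1}=p(\ell)^{-1/2}\sum_{j\in J\cap\mathcal N^\ell(i)}a^j_t.$$

The clairvoyant output is zero, and so is the output at ranges $\kappa>\ell$. At $\kappa<\ell$ the output energy is $|s|^2$. Since the $h_\ell$ are orthonormal, the second part of (7) holds with $E=|J|TKW^2$.

At $\kappa=\ell$, each column minimizes $(s+a)^2+a^2$, giving $a=-s/2$. Take $w^j_t=W\sqrt K\,h_\ell$ for all $j\in J$ and all $t$. By (8), the third part of (7) holds with $G_\ell=(1+\alpha p(\ell))/4$.

**Case $\varepsilon>0$.** Put $n=\lfloor T/4\rfloor$, $\tau=2n+2$ and $H_n=\sum_{q=1}^n1/q$. Define filters by

$$\varphi^\pm_{n+2\pm q}=\pm1/q\qquad(1\le q\le n),$$

with all other entries zero, and let $\varphi=\varphi^-+\varphi^+$. Thus $\varphi$ has delays between $2$ and $\tau$. For all $n$ and $\theta$ we have the classical bound [19]

$$\Big|\sum_{q=1}^n\frac{\sin q\theta}q\Big|\le\int_0^\pi\frac{\sin x}x\,dx<2,$$

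so $|\varphi*s|^2\le16|s|^2$.

Add a move $c^j$ with support $\{j\}$ and release time zero. Give $a^j$ release time $n$ and $b^j$ release time $\tau-1$. The outputs are

$$y^j_t=(\varphi*s^j)_t+a^j_{t-n-2}+b^j_{t-1}+c^j_{t-\tau},\qquad v^i_t=p(\ell)^{-1/2}\sum_{j\in J\cap\mathcal N^\ell(i)}a^j_{t-n-2}.$$

For $\ell=D$, omit $b$ and $v$.

No move affects an output before time $\tau$. From time $\tau$ on, a non-causal use of $c^j$ cancels the source exactly. So $\Psi_{j,0}w^j=\Psi w^j$ at every range, and the first sum in (4) vanishes. The deviation is the causal response to $e$, restricted to $\tau\le t\le T$. From now on, let $s^j_t=\langle h_\ell,e^j_t\rangle$.

For an impulse at time $k$, a causal column uses moves from time $k+1$ on, and its problem decouples over output times. The move $c^j$ arrives after the impulse response has ended. Within $t\ge\tau$, the move $a^j$ can act on all of $\varphi^+$ and none of $\varphi^-$, while $b^j$ can act on both. The deviation on $\tau\le t\le T$ is therefore as follows.

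| Range | Private output $y^j$ | Shared output $v^i$ |
|---|---|---|
| $\kappa<\ell$ | $\varphi*s^j$ | $0$ |
| $\kappa=\ell<D$ | $(\varphi^-+\frac12\varphi^+)*s^j$ | $-\frac12p(\ell)^{-1/2}\sum_{j\in J\cap\mathcal N^\ell(i)}\varphi^+*s^j$ |
| $\kappa=\ell=D$ | $\varphi^-*s^j$ | absent |
| $\kappa>\ell$ | $0$ | $0$ |

Every admissible error has energy at most $\varepsilon'=\min(\varepsilon,4KTW^2)$ per node. So the first two parts of (7) hold with $E=16|J|\varepsilon'$.

For the third part, take $e^j_t=\sqrt{\varepsilon'/T}\,h_\ell$ for all $j\in J$ and all $t$. This is admissible with $w=-\widehat w=e/2$. At each of the $T-\tau+1\ge T/4$ times in question,

$$(\varphi^\pm*s^j)_t=\pm H_n\sqrt{\varepsilon'/T}.$$

For $\ell<D$, the shared outputs and (8) give $G_\ell=\alpha p(\ell)H_n^2/256$. For $\ell=D$, the private outputs give $G_D=H_n^2/64$. Since $n\ge2^{\lambda-3}$, we have $H_n\ge(\lambda-1)/2\ge\lambda/3$. Hence $G_\ell\ge c_0\alpha F(\ell)$.

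### B.3 Choosing the weights

In both cases, the hypothesis on $r$ gives $r_\ell\le G_\ell r_\kappa$ for every component $\ell$ and all $\kappa<\ell$. Multiply the outputs of component $\ell$ by $\sqrt{\omega_\ell}$. The ideal regret at range $\kappa$ becomes

$$R_\kappa=\sup_{(w,\widehat w)}\ \sum_{\ell\ge\kappa}\omega_\ell\,\phi_{\kappa\ell}(w,\widehat w).$$

Choose the weights in decreasing order of index. Suppose that $R_\ell=r_\ell$ for all components $\ell>\kappa$. By (7),

$$\omega_\ell G_\ell E\le r_\ell\le G_\ell r_\kappa,$$

so $\omega_\ell E\le r_\kappa$. Using (7) again, $R_\kappa\le r_\kappa$ when $\omega_\kappa=0$.

As a function of $\omega_\kappa$, the quantity $R_\kappa$ is continuous and unbounded. Some $\omega_\kappa\ge0$ therefore gives $R_\kappa=r_\kappa$. This choice does not affect larger ranges. Lemma B.1 completes the proof. ∎

## Appendix C: Proofs of Corollary 4.3 and Proposition 4.4

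**Corollary 4.3.** The inclusions follow from Theorems 4.2 and 4.1, using $p(\ell+1)\le\Delta p(\ell)$. Theorem 4.1 also gives the upper bounds on both ratios.

For the lower bounds, take $r_1,\dots,r_{\ell-1}$ positive and decreasing fast enough. Put $r_\ell=c_0F(\ell)r_{\ell-1}$ and set later entries to zero. This sequence lies in $\mathcal C_D(c_0)$, and $\mathrm{OPT}(\ell)\le\mathrm{DR}(\ell-1)$. ∎

**Proposition 4.4.** Let $r=\mathrm{DR}(\kappa)$ and $\nu=p(\ell+1)\le2\ell+3$. Fix $w$, and let $f_j=(\Psi_{j,0}-\Psi)w^j$, computed at range $\kappa$. Then $\|\sum_j\sigma_jf_j\|^2\le r$ for every $\sigma\in[-1,1]^V$. Averaging over signs gives $\sum_j\|f_j\|^2\le r$.

Let $P_j$ be the orthogonal projection onto $Z_{j,0}$ at range $\ell$. By (3), the deviation at range $\ell$ is $\sum_j(f_j-P_jf_j)$.

Let $\Pi_j$ be restriction to $\mathcal N^{\ell+1}(j)$. Since the cost is separable, $\Pi_j$ is an orthogonal projection, and its range contains that of $P_j$. Hence $2P_j-\Pi_j$ is a contraction with values supported in that ball. By (5),

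$$\Big\|\sum_j(f_j-P_jf_j)\Big\|\le\sqrt r+\tfrac12\sqrt{\nu r}+\tfrac12\Big\|\sum_j\Pi_jf_j\Big\|.$$

Expand the indicator of the arc $\mathcal N^{\ell+1}(0)$ in characters of the ring, as $\sum_\chi\gamma_\chi\chi$. The geometric sum formula gives

$$\sum_\chi|\gamma_\chi|\le1+\frac2N\int_0^{N/2}\min\Big(\nu,\frac N{2x}\Big)dx=2+\ln\nu.$$

The block of $\sum_j\Pi_jf_j$ at node $i$ is $\sum_\chi\gamma_\chi\chi(i)\big(\sum_j\overline{\chi(j)}f_j\big)^i$. Multiplying each block by $\chi(i)$ preserves the complexified norm. Separating real and imaginary parts gives $\|\sum_j\overline{\chi(j)}f_j\|^2\le2r$. So $\|\sum_j\Pi_jf_j\|\le(2+\ln\nu)\sqrt{2r}$, and the claim follows. ∎

## Appendix D: Proof of Theorem 5.1

Since $A=0$, time steps decouple and the causal columns use no input. Let $\delta_j$ be the unit vector at $j$. The non-causal column minimizes $|\delta_j+Bu|^2+|u|^2$ under the support constraints.

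Each node at distance $\kappa+1$ from $j$ has a neighbor at distance $\kappa+2$. By the girth condition, that neighbor has no other neighbor in $\mathcal N^{\kappa+1}(j)$. Its state must vanish, so $u$ vanishes at distance $\kappa+1$. The same argument then applies at distance $\kappa$. The feasible inputs are thus exactly those supported in $\mathcal N^{\kappa-1}(j)$.

This reasoning also applies at range $1$. There the cost is $1+(\Delta+1)(u^j)^2$, so PredSLS applies no input and $\mathrm{DR}(1)\le NTW^2$.

For range $\kappa$, define

$$P_1(x)=x,\qquad P_2(x)=x^2-\Delta,\qquad P_{k+1}(x)=xP_k(x)-(\Delta-1)P_{k-1}(x)\quad(k\ge2).$$

For $k\le\kappa+1$, the vector $P_k(B)\delta_j$ is the indicator of the sphere of radius $k$ around $j$. Also $P_k(\Delta)=\Delta(\Delta-1)^{k-1}$. At the imaginary unit, $P_k(\mathrm i)=\mathrm i^kb_k$, where

$$b_1=1,\qquad b_2=\Delta+1,\qquad b_{k+1}=b_k+(\Delta-1)b_{k-1}.$$

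Since $\kappa+1$ is odd, a real number $\gamma$ with $|\gamma|=1/b_{\kappa+1}$ makes $x+\gamma P_{\kappa+1}(x)$ vanish at $\pm\mathrm i$. Then

$$q(x)=\frac{x+\gamma P_{\kappa+1}(x)}{x^2+1}$$

is a real polynomial of degree $\kappa-1$, and $u=-q(B)\delta_j$ is feasible. Half the gradient of the cost at $u$ is

$$(B^2+I)u+B\delta_j=-\gamma P_{\kappa+1}(B)\delta_j,$$

which vanishes on $\mathcal N^{\kappa-1}(j)$. So $u$ is the optimal column.

Take $w_t=\widehat w_t=W\mathbf 1$ for all $t$. PredSLS applies $-Wq(\Delta)\mathbf 1$, while the clairvoyant applies $-W\Delta(\Delta^2+1)^{-1}\mathbf 1$. Hence

$$\frac{\mathrm{DR}(\kappa)}{NTW^2}\ge(\Delta^2+1)\Big(q(\Delta)-\frac\Delta{\Delta^2+1}\Big)^2=\frac{\Delta^2(\Delta-1)^{2\kappa}}{(\Delta^2+1)\,b_{\kappa+1}^2}.$$

Let $\theta$ be the positive root of $\theta^2=\theta+\Delta-1$. Then $2\le\sqrt\Delta\le\theta\le\Delta-1$, and induction gives $b_k\le\theta^k$. Finally,

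$$\frac{(\Delta-1)^2}{\theta^2}=(\Delta-1)\Big(1-\frac1\theta\Big)\ge(\Delta-1)\big(1-\Delta^{-1/2}\big),\qquad\frac{\Delta^2}{(\Delta^2+1)\theta^2}\ge\frac1{2\Delta}.$$

Substituting these bounds proves the theorem. ∎
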